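\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Strong convergence of alternating iterative thresholding\\ for multi-penalty functionals by a scaling identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-penalty regularization separates a sparse signal from additive noise by giving each component its own penalty. Naumova and Peter proposed an alternating thresholding algorithm for the resulting non-smooth and non-convex functional, and showed that its weak accumulation points are fixed points and are attained in norm. We give a short proof of this theorem. The iterates almost satisfy, and their weak limits exactly satisfy, an identity whose right-hand side is weakly continuous and whose left-hand side is a sum of weakly lower semicontinuous terms. Each of these terms must therefore converge. The proof needs no formula for the thresholding functions, no identification of the support, and no non-expansiveness, and it treats convex and non-convex sparsity penalties together. As complements, we correct a criterion for the limits to be local minimizers and show that the accumulation point is unique for generic data.
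\end{abstract}

\section{Introduction}

When a sparse signal is contaminated by noise before it is measured, the data carry a mixture of two components, and the reconstruction has to tell them apart. In mathematical terms, let $\Lambda$ be a countable set, $\cH$ a real separable Hilbert space, and $T:\ell_2(\Lambda)\to\cH$ a bounded linear operator. From $y=T(u^\dag+v^\dag)$ one wants to recover the sparse part $u^\dag$ and the noise $v^\dag$. For this purpose Naumova and Peter \cite{NP} minimize
\begin{equation}\label{eq:J}
J_{p,q}(u,v)=\|T(u+v)-y\|_{\cH}^2+\alpha\|u\|_p^p+\beta\|v\|_q^q+\varepsilon\|v\|_2^2
\end{equation}
by an algorithm that alternates between thresholding steps in $u$ and in $v$. Their main result \cite[Theorems 1 and 3]{NP} concerns the range $0<p<1$, $2\le q<\infty$. It says that \emph{the iterates have weak accumulation points, that each of these is a fixed point of the algorithm, and that the convergence to it holds in norm}. The convergence is that of subsequences: in \cite[Theorem 3]{NP}, as the first lines of its proof specify, the limit is a weak accumulation point and the iterates are replaced by a subsequence converging weakly to it.

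The difficulty is a lack of compactness. The operator $T$ need not be compact, and $v$ is not sparse. Our way around it can already be seen at a minimizer $(u,v)$ of \eqref{eq:J}. The function $s\mapsto J_{p,q}(su,sv)$ is smooth for $s>0$, even when $p<1$, and its derivative vanishes at $s=1$. This gives
\begin{equation}\label{eq:idea}
\|T(u+v)\|_{\cH}^2+\frac{\alpha p}{2}\|u\|_p^p+\frac{\beta q}{2}\|v\|_q^q+\varepsilon\|v\|_2^2=\langle y,T(u+v)\rangle .
\end{equation}
We shall see that \eqref{eq:idea} holds at every fixed point, and that it holds at the iterates up to an error tending to zero. In a weak limit the right-hand side loses nothing, while each term on the left can only drop. Hence none of them drops, and convergence of the norms turns weak convergence into strong convergence.

We address the following points.
\begin{itemize}
\item We prove the theorem of Naumova and Peter in this way, for all $0<p\le2$ at once. Apart from basic facts on weak convergence in Hilbert spaces, the only tool is Fatou's lemma.
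\item We then examine the limits. The claim of \cite[Theorem 2]{NP}, that finite basis injectivity makes every fixed point a local minimizer, fails already in dimension one, and we prove a corrected version. We also prove that the accumulation point is unique for generic $y$. Uniqueness is not established in \cite{NP}, and we do not decide it for every $y$.
\end{itemize}

Surrogate functionals, and the descent estimate with which our proof begins, are taken from Daubechies, Defrise, and De Mol \cite{DDD}. They proved strong convergence for a single penalty with $1\le p\le2$ by a chain of lemmas on non-expansive thresholding operators; see \cite{CP} for more general convex penalties. For non-convex penalties, Blumensath and Davies \cite{BD} and Bredies, Lorenz, and Reiterer \cite{BLR} used the jump of the thresholding function, which eventually confines the iterates to a fixed finite support. The proof in \cite{NP} combines the two methods. It treats $u$ by describing the thresholding function and fixing the support (Proposition 1 and Lemmas 2 and 3 there), and it treats $v$ by adapting the chain from \cite{DDD} (Lemmas 4--7 there). The present proof uses none of these seven statements.

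Among later works, Garrigos, Rosasco, and Villa \cite{GRV} gave a short proof of strong convergence for convex thresholding methods. It also rests on finite supports, so it does not apply to $v$. Kereta, Maly, and Naumova \cite{KMN} obtained rates for single-penalty reformulations of \eqref{eq:J} in finite dimensions with $q=2$. Convergence of the whole sequence for non-convex splitting methods is usually derived from a Kurdyka--\L ojasiewicz inequality \cite{ABS,BLY,ZLX}. In Hilbert spaces this approach takes both that inequality and compactness of the iterates as hypotheses \cite{FGP}, and compactness is exactly what has to be shown here.

The two devices that we use are classical. Identity \eqref{eq:idea} is of Nehari type, and testing an approximate equation with the approximate solution is a standard way to study Palais--Smale sequences \cite{Willem}. That pointwise convergence and convergence of the $p$-norms imply convergence in $\ell_p$ goes back to F.~Riesz. We reproduce the usual proof by Fatou's lemma, which also serves in the stability theory of sparse regularization \cite{GHS}. To our knowledge, the two have not been combined before to prove convergence of this algorithm.

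Section 2 recalls the algorithm and shows that its iterates are approximate fixed points. Section 3 proves first weak and then strong convergence, which completes the proof of the main theorem. Section 4 contains the complements on the limits and is not used in that proof.

\section{The iterative algorithm and its thresholding operators}

\subsection{Notation}

As in \cite{NP}, we assume that $\|T\|<1$ and $\varepsilon>0$. Further, $y\in\cH$ is arbitrary, $\alpha>0$, $\beta\ge0$, $0<p\le2$, and $2\le q<\infty$. We write $\ell_r=\ell_r(\Lambda)$ and $\|u\|_r^r=\sum_{\lambda}|u_\lambda|^r$, so that $\|u\|_q\le\|u\|_2\le\|u\|_p$. We abbreviate $J=J_{p,q}$ and set
\[
f(t)=\alpha|t|^p,\qquad g(t)=\beta|t|^q+\varepsilon t^2 .
\]
A pair $x=(u,v)$ in the Hilbert space $X=\ell_2\times\ell_2$ is regarded as a single sequence $(x_i)$, indexed by two copies of $\Lambda$. We put $\varphi_i=f$ on the first copy and $\varphi_i=g$ on the second. With $Sx=T(u+v)$, the functional becomes
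\[
J(x)=\|Sx-y\|_{\cH}^2+\sum_i\varphi_i(x_i).
\]

\subsection{Thresholding steps and fixed points}

A \emph{$u$-step} from $a\in X$ keeps the $v$-block of $a$ and chooses the $u$-block of $x$ so as to minimize the surrogate functional
\begin{equation}\label{eq:surrogate}
J^s(x;a)=J(x)+\|x-a\|^2-\|S(x-a)\|_{\cH}^2 .
\end{equation}
A \emph{$v$-step} is defined in the same way, with the blocks exchanged. The algorithm of \cite{NP} fixes integers $L,M\ge1$, starts from any $x^{(0)}\in X$, and obtains $x^{(n)}=(u^{(n)},v^{(n)})$ from $x^{(n-1)}$ by $L$ steps in $u$ followed by $M$ steps in $v$. If a step has several minimizers, any of them may be chosen.

Expanding the squares in \eqref{eq:surrogate} gives
\[
J^s(x;a)=\sum_i\big[(x_i-Z(a)_i)^2+\varphi_i(x_i)\big]+C(a),\qquad Z(a)=a+S^*(y-Sa),
\]
where $C(a)$ does not depend on $x$. For $z\in X$, let $P(z)$ be the set of sequences $x$ such that
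\begin{equation}\label{eq:P}
(x_i-z_i)^2+\varphi_i(x_i)\le(t-z_i)^2+\varphi_i(t)\qquad\text{for all $i$ and all $t\in\RR$}.
\end{equation}
This set is non-empty because the scalar functions are continuous and coercive. Taking $t=0$ and summing shows that its elements belong to $X$ and have $J(x)<\infty$. A step from $a$ thus replaces one block of $a$ by the same block of an element of $P(Z(a))$. A pair $x$ is a \emph{fixed point} if it is a minimizer both in the $u$-step and in the $v$-step from $x$, that is, if $x\in P(Z(x))$.

\subsection{Preliminary lemma}

The usual descent estimate shows that the iterates are fixed points up to a vanishing error.

\begin{lemma}\label{lem:descent}
The sequence $(x^{(n)})$ is bounded, $J(x^{(n)})$ is non-increasing, and $\|x^{(n+1)}-x^{(n)}\|\to0$. Moreover, for $n\ge1$ there are $e^{(n)}\in X$ such that
\begin{equation}\label{eq:approx}
x^{(n)}\in P\big(Z(x^{(n)})+e^{(n)}\big),\qquad \|e^{(n)}\|\to0 .
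\end{equation}
\end{lemma}

\begin{proof}
A step from $a$ to $b$ changes only one block, so $\|S(b-a)\|_{\cH}\le\|T\|\,\|b-a\|$ and
\[
J(b)+(1-\|T\|^2)\|b-a\|^2\le J^s(b;a)\le J^s(a;a)=J(a).
\]
Hence $J$ never increases. Since it is non-negative, and finite after the first step, the lengths of the steps tend to zero. Boundedness follows from $\alpha\|u\|_2^p+\varepsilon\|v\|_2^2\le J(u,v)$.

Let $a^{(n)}$ and $b^{(n)}$ be the starting points of the last $u$-step and the last $v$-step leading to $x^{(n)}$. Then $x^{(n)}\in P(z^{(n)})$, where $z^{(n)}$ consists of the $u$-block of $Z(a^{(n)})$ and the $v$-block of $Z(b^{(n)})$. Both starting points precede $x^{(n)}$ by at most $M+1$ steps, and $Z$ is Lipschitz continuous. Therefore $e^{(n)}=z^{(n)}-Z(x^{(n)})$ tends to zero in norm.
\end{proof}

\section{Convergence of the iterates}

\subsection{Weak convergence}

Condition \eqref{eq:P} involves one coordinate at a time, so it survives weak limits.

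\begin{theorem}\label{thm:weak}
The sequence $(x^{(n)})$ has weak accumulation points, and each of them is a fixed point.
\end{theorem}

\begin{proof}
They exist because the sequence is bounded. Suppose that $x^{(n)}\rightharpoonup x^*$ along a subsequence. Since $Z$ is affine and continuous, $z^{(n)}=Z(x^{(n)})+e^{(n)}\rightharpoonup Z(x^*)$ along the same subsequence. Thus $x_i^{(n)}\to x_i^*$ and $z_i^{(n)}\to Z(x^*)_i$ for every $i$. Passing to the limit in \eqref{eq:P}, with $i$ and $t$ fixed, gives $x^*\in P(Z(x^*))$.
\end{proof}

\subsection{Strong convergence}

We now derive the identity announced in the introduction, with its error term.

\begin{lemma}\label{lem:scaling}
If $x=(u,v)\in X$ and $e\in X$ satisfy $x\in P(Z(x)+e)$, then
\begin{equation}\label{eq:scaling}
\|Sx\|_{\cH}^2+\frac{\alpha p}{2}\|u\|_p^p+\frac{\beta q}{2}\|v\|_q^q+\varepsilon\|v\|_2^2=\langle y,Sx\rangle+\langle e,x\rangle .
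\end{equation}
\end{lemma}

\begin{proof}
Let $z=Z(x)+e$. Taking $t=sx_i$ in \eqref{eq:P} and summing over $i$, we see that the function
\[
s\mapsto\|sx-z\|^2+s^p\alpha\|u\|_p^p+s^q\beta\|v\|_q^q+s^2\varepsilon\|v\|_2^2,\qquad s>0,
\]
is minimal at $s=1$. Its derivative vanishes there. Since $z-x=S^*(y-Sx)+e$, this is \eqref{eq:scaling}.
\end{proof}

\begin{theorem}\label{thm:strong}
If the sequence $(x^{(n)})$, or any subsequence of it, converges weakly to $x^*=(u^*,v^*)$, then along the same indices
\[
\|u^{(n)}-u^*\|_2\le\|u^{(n)}-u^*\|_p\to0,\qquad\|v^{(n)}-v^*\|_2\to0,\qquad J(x^{(n)})\to J(x^*).
\]
In particular, every subsequence of the iterates has a further subsequence that converges in norm to a fixed point.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:descent}, identity \eqref{eq:scaling} holds at $x^{(n)}$ with $e=e^{(n)}$. By Theorem \ref{thm:weak}, it holds at $x^*$ with $e=0$. The right-hand sides converge:
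\[
\langle y,Sx^{(n)}\rangle+\langle e^{(n)},x^{(n)}\rangle\to\langle y,Sx^*\rangle .
\]
So the sum of the four terms on the left converges to its finite value at $x^*$. The lower limit of each term is at least its value at $x^*$, by weak lower semicontinuity of the norm for the first term and by Fatou's lemma for the others. Consequently each term converges to its value at $x^*$. In particular,
\[
\|v^{(n)}\|_2\to\|v^*\|_2\qquad\text{and}\qquad\|u^{(n)}\|_p\to\|u^*\|_p .
\]
The first relation gives $\|v^{(n)}-v^*\|_2^2=\|v^{(n)}\|_2^2-2\langle v^{(n)},v^*\rangle+\|v^*\|_2^2\to0$. The second, together with Fatou's lemma for the non-negative numbers $2^p(|u_\lambda^{(n)}|^p+|u_\lambda^*|^p)-|u_\lambda^{(n)}-u_\lambda^*|^p$, gives
\[
2^{p+1}\|u^*\|_p^p\le2^{p+1}\|u^*\|_p^p-\limsup_n\|u^{(n)}-u^*\|_p^p ,
\]
so that $\|u^{(n)}-u^*\|_p\to0$. All terms of $J(x^{(n)})$ now converge to those of $J(x^*)$. The last assertion follows from boundedness and Theorem \ref{thm:weak}.
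\end{proof}

For $0<p<1$, Theorems \ref{thm:weak} and \ref{thm:strong} contain Theorems 1 and 3 of \cite{NP}, so the proof of the main result is complete.

\begin{remark}
The endpoint $p=0$, where $\|u\|_p^p$ is read as $\#\supp u$, is mentioned in \cite{NP} without proof. It needs one addition, because $J$ no longer bounds $u$. By \eqref{eq:P}, a $u$-step returns in each coordinate either $0$ or $z_i$, and a non-zero value only if $|z_i|\ge\sqrt\alpha$. As the steps tend to zero, $\supp u$ is eventually a fixed finite set $\Gamma$. Let $T_\Gamma$ be the restriction of $T$ to $\RR^\Gamma$. Each later $u$-step adds an element of the range of $T_\Gamma^*$, so the component of $u$ in $\ker T_\Gamma$ stays constant. Also $Tu$ is bounded, because $J$ and $v$ are. Hence $u$ stays bounded in the finite-dimensional space $\RR^\Gamma$, where weak and strong convergence agree. The proof of Theorem \ref{thm:weak} applies since the scalar penalty is lower semicontinuous, and \eqref{eq:scaling} with $p=0$ gives strong convergence of $v^{(n)}$ as before.
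\end{remark}

\section{Properties of the limits}

Let $x^*=(u^*,v^*)$ be a fixed point, and put $w=T^*(y-Sx^*)$ and $\Gamma=\supp u^*$. Then $Z(x^*)=(u^*+w,v^*+w)$, and the first-order conditions in \eqref{eq:P} read
\begin{equation}\label{eq:first}
2w_\lambda=f'(u_\lambda^*)\quad(\lambda\in\Gamma),\qquad 2w_\lambda=g'(v_\lambda^*)\quad(\lambda\in\Lambda).
\end{equation}
The choice $t=0$ in \eqref{eq:P} gives $\alpha|u_\lambda^*|^p\le|u_\lambda^*|^2+2w_\lambda u_\lambda^*=|u_\lambda^*|^2+\alpha p|u_\lambda^*|^p$. For $0<p<1$ we recover the known bound \cite{BLR}
\begin{equation}\label{eq:gap}
\alpha(1-p)|u_\lambda^*|^{p-2}\le1\qquad(\lambda\in\Gamma),
\end{equation}
which shows that $\Gamma$ is finite.

\subsection{Minimizers of $J_{p,q}$}

The operator $T$ has the \emph{finite basis injectivity} (FBI) property if it is injective on finitely supported sequences. According to \cite[Theorem 2]{NP}, every fixed point is then a local minimizer of $J$. This is not true without a further assumption.

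\begin{example}
Let $\Lambda$ have one element, let $\cH=\RR$, and let $T$ be multiplication by any $\tau\in(0,1)$. Take any $p\in(0,1)$, and let $q=2$, $\alpha=1$, and $\mu=\beta+\varepsilon<p(1-p)/2$. Set
\[
u^*=1,\qquad v^*=\frac{p}{2\mu},\qquad y=\tau(u^*+v^*)+\frac{p}{2\tau}.
\]
Then $w=p/2=\mu v^*$, so $v^*$ minimizes $(t-v^*-w)^2+\mu t^2$. Next, let $F(t)=(t-u^*-w)^2+|t|^p$. For $t>0$, convexity gives $t^{p-1}\ge1-(1-p)(t-1)$, and therefore
\[
F(t)-F(1)=(t-1)^2-p(t-1)+t^p-1\ge p(t-1)^2 .
\]
This extends to $t=0$ by continuity, and $F(-t)>F(t)$ for $t>0$. Hence $u^*$ is the unique minimizer of $F$, and $(u^*,v^*)$ is a fixed point. However, $s\mapsto J(u^*+s,v^*-s)$ has second derivative $2\mu-p(1-p)<0$ at $s=0$, so $(u^*,v^*)$ is not a local minimizer.
\end{example}

Since $p$ and $\tau$ are arbitrary, it is also not enough to make $p$ small in terms of $T$ alone, as in \cite[Proposition 2]{NP}. The data term is constant in the directions $(h,-h)$, so the curvature there must come from the penalty on $v$. The following condition takes this into account. Single-penalty conditions of the same kind can be found in \cite{BLR,ZLX}.

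\begin{theorem}\label{thm:min}
Let $x^*$ be a fixed point. If $1\le p\le2$, then $x^*$ is a global minimizer of $J$. If $0<p<1$, suppose that $\|Th\|_{\cH}^2\ge c\|h\|_2^2$ for all $h$ supported in $\Gamma$; the FBI property provides such a $c>0$. Then $x^*$ is a strict local minimizer of $J$ in $X$ whenever
\begin{equation}\label{eq:small}
p<\frac{2c\,\varepsilon}{1+\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof}
Let $(h,k)\in X$ and $d_\lambda=f(u_\lambda^*+h_\lambda)-f(u_\lambda^*)-2w_\lambda h_\lambda$. We expand the data term and use \eqref{eq:first} and the convexity of $g(t)-\varepsilon t^2$ to obtain
\begin{equation}\label{eq:expand}
J(u^*+h,v^*+k)-J(x^*)\ge\|T(h+k)\|_{\cH}^2+\varepsilon\|k\|_2^2+\sum_\lambda d_\lambda .
\end{equation}
If $p\ge1$, then $f$ is convex and $2w_\lambda\in\partial f(u_\lambda^*)$ by \eqref{eq:P}. Thus $d_\lambda\ge0$, which proves the first claim.

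Let $p<1$. By \eqref{eq:small}, there are $\kappa>p/2$ and $A>0$ such that $\theta=\kappa(1+\varepsilon^{-1}+A^{-1})/c<1$. Suppose that $\|h\|_2$ is sufficiently small. On the finite set $\Gamma$ we have $f''(u_\lambda^*)\ge-p$ by \eqref{eq:gap}, so Taylor's formula gives $d_\lambda\ge-\kappa h_\lambda^2$. Outside $\Gamma$ we have $d_\lambda\ge\alpha|h_\lambda|^p-2\|w\|_2|h_\lambda|\ge Ah_\lambda^2$. Write $h=h'+h''$, with $h'$ supported in $\Gamma$ and $h''$ outside it. The right-hand side of \eqref{eq:expand} is then at least $Q-\kappa\|h'\|_2^2$, where
\[
Q=\|T(h+k)\|_{\cH}^2+\varepsilon\|k\|_2^2+A\|h''\|_2^2 .
\]
By the triangle and Cauchy--Schwarz inequalities,
\[
c\|h'\|_2^2\le\|Th'\|_{\cH}^2\le\big(\|T(h+k)\|_{\cH}+\|k\|_2+\|h''\|_2\big)^2\le(1+\varepsilon^{-1}+A^{-1})\,Q .
\]
Hence $J$ increases by at least $(1-\theta)Q$, and $Q>0$ unless $h=k=0$.
\end{proof}

\subsection{Convergence of the whole sequence}

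By Theorem \ref{thm:strong}, the whole sequence converges in norm as soon as it has only one accumulation point. To prove this for generic data we use the following case of the Sard--Smale theorem \cite{Smale}. Let $\Psi$ be a $C^1$ map from an open subset of $\cH$ to $\cH$ whose derivative is everywhere a Fredholm operator of index zero. Then the set of critical values $\{\Psi(r):\Psi'(r)\text{ is not invertible}\}$ is meagre, that is, a countable union of nowhere dense sets.

\begin{theorem}\label{thm:whole}
The whole sequence $(x^{(n)})$ converges in norm to a fixed point in each of the following cases:
\begin{itemize}
\item[(a)] $1<p\le2$, or $p=1$ and $T$ has the FBI property;
\item[(b)] $0<p<1$ and some accumulation point is a strict local minimizer, for instance by \eqref{eq:small};
\item[(c)] $0<p<1$ and $y$ lies outside a meagre subset of $\cH$ that depends only on $T,\alpha,\beta,\varepsilon,p,q$.
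\end{itemize}
\end{theorem}

\begin{proof}
(a) Two fixed points $x^*$ and $x^*+(h,k)$ are both global minimizers, so all terms on the right of \eqref{eq:expand} vanish. Thus $k=0$, $Th=0$, and $d_\lambda=0$ for all $\lambda$. If $p>1$, strict convexity of $f$ gives $h=0$. If $p=1$, then $|w_\lambda|=\alpha/2$ on $\Gamma$ by \eqref{eq:first}, so the $u$-block of every fixed point is finitely supported, and the FBI property gives $h=0$.

For the other cases we use a classical observation, usually attributed to Ostrowski. Suppose that $a\ne b$ are accumulation points and $0<\rho<\|a-b\|$. The real sequence $\|x^{(n)}-a\|$ accumulates at $0$ and at $\|a-b\|$, and its increments tend to zero. It therefore accumulates at $\rho$, and Theorem \ref{thm:strong} yields an accumulation point at distance $\rho$ from $a$. So, if there is more than one accumulation point, there are uncountably many and none is isolated.

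(b) By Theorem \ref{thm:strong}, $J$ takes the value $\lim_nJ(x^{(n)})$ at every accumulation point. A strict local minimizer is thus isolated among them.

(c) It suffices to show that, for $y$ outside a meagre set, there are only countably many fixed points. Fix a finite set $\Gamma\subset\Lambda$. For a fixed point with $\supp u^*=\Gamma$, equations \eqref{eq:first} say that $u^*=U_\Gamma(w)$ and $v^*=V(w)$. Here $U_\Gamma(w)$ vanishes outside $\Gamma$, and
\[
U_\Gamma(w)_\lambda=\sgn(w_\lambda)\Big(\frac{2|w_\lambda|}{\alpha p}\Big)^{1/(p-1)}\quad(\lambda\in\Gamma),\qquad V(w)_\lambda=\sigma(w_\lambda)\quad(\lambda\in\Lambda),
\]
where $\sigma$ is the inverse function of $g'/2$. The residual $r=y-Sx^*$ thus determines $x^*$ through $w=T^*r$, and it solves
\[
\Psi_\Gamma(r):=r+TV(T^*r)+TU_\Gamma(T^*r)=y
\]
in the open set $\{r\in\cH:(T^*r)_\lambda\ne0\text{ for all }\lambda\in\Gamma\}$. The map $\Psi_\Gamma$ does not depend on $y$.

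Since $q\ge2$, the function $\sigma$ is $C^1$, with $\sigma(0)=0$ and $0<\sigma'\le1/\varepsilon$. As $\sigma'$ is uniformly continuous on bounded intervals and $\sup_\lambda|w_\lambda|\le\|w\|_2$, the map $V:\ell_2\to\ell_2$ is $C^1$, and $V'(w)$ is the diagonal operator with entries $\sigma'(w_\lambda)>0$. Hence $\Psi_\Gamma$ is $C^1$, and $\Psi_\Gamma'(r)$ is the sum of the invertible operator $I+TV'(T^*r)T^*$ and an operator of finite rank. It is therefore Fredholm of index zero. The critical values of the countably many maps $\Psi_\Gamma$ form a meagre set. For any other $y$, the solutions of $\Psi_\Gamma(r)=y$ are isolated by the inverse function theorem, and so they are countable because $\cH$ is separable.
\end{proof}

We leave open whether the exceptional set in (c) can be removed. Theorems \ref{thm:weak} and \ref{thm:strong} hold for every $y$.

\end{document}
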